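# Near-linear query cost for offline many-objective optimization, at a polylogarithmic loss in precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, approximating a Pareto front with $d$ objectives costs almost as much as random search. We study the cost of each individual problem, for algorithms that ask whether a vector of objective values is attainable, and for the Hausdorff distance in the sup norm. Let $m$ be the size of a smallest $\epsilon$-approximation of the front, and let $C$ be the query cost of the best correct algorithm tailored to the problem. Polylogarithms below are in $d$, $1/\epsilon$, and $m$ or $C$. We prove three results. (i) A single randomized algorithm returns at most $m$ points, with precision $\epsilon\cdot\mathrm{polylog}$, after $Cd^2\cdot\mathrm{polylog}$ queries. This bound concerns queries, not running time. (ii) Any stream of solutions, such as that of a random search, can be summarized with precision $\epsilon\cdot\mathrm{polylog}$ by at most $m$ points, in polynomial time and with $md\cdot\mathrm{polylog}$ queries. (iii) For this second task, at such a cost, the precision must in general be degraded by a factor $(\log m)^{1/3-o(1)}$.

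## 1 Introduction

Offline multi-objective optimization (MOO) asks for an approximation of the whole Pareto front of $d$ objectives. Teytaud [1] showed that random search reaches precision $\epsilon$ with roughly $\epsilon^{-d}$ samples, and that every comparison-based algorithm needs $\Omega(\epsilon^{-(d-1)})$ comparisons on some problem. His discussion raises two reservations. First, a given problem may contain far fewer than $d$ conflicting objectives, and the exponent should then be smaller. Second, the output of random search is not parsimonious.

These reservations lead to the question studied here. Can one algorithm pay only for the conflict that is really present, whatever form it takes, and return an answer of optimal size?

We measure the difficulty of a problem by the cost of the best algorithm designed for it, among those that remain correct on all other problems. This benchmark accounts for every structure that a correct algorithm could exploit. We allow our algorithm a precision $\kappa\epsilon$ instead of $\epsilon$, and call $\kappa$ the *loss*. In the feasibility-query model defined below, our results are as follows.

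**Upper bound.** There is an algorithm whose number of queries, on every problem, is linear in the benchmark, up to a factor $d^2$ and logarithms. Its loss is polylogarithmic. Its output is never larger than the smallest $\epsilon$-approximation. If only a given list of solutions has to be summarized, the cost is $d\cdot\mathrm{polylog}$ queries per point of that smallest approximation, and the running time is polynomial.

**Lower bound.** For summarizing a list at a cost nearly linear in $m$, a loss polynomial in $\log m$ is unavoidable.

Section 2 proves the upper bounds and Section 3 the lower bound. Section 4 discusses the assumptions.

### State of the art

The bounds of [1] concern the worst case over a family of problems. The follow-up [2] obtains smaller bounds under assumptions on the objectives. Objective reduction [3] exploits one specific kind of structure, namely redundancy.

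Papadimitriou and Yannakakis [4] compute approximate Pareto sets by approximate feasibility queries on a grid, whose size is exponential in $d$. Vassilvitskii and Yannakakis [5] and Diakonikolas and Yannakakis [6] obtain approximations of nearly optimal size. Their loss is far smaller than ours, and for two objectives their number of calls is also nearly linear in the optimal size. For general $d$, however, their number of calls is exponential in $d$, even when the answer is small. The size guarantee of $\epsilon$-dominance archives [7] is exponential in $d$ as well.

The closest result is that of Ehlers [8], for the *exact* front on a grid. He climbs from a feasible point to a maximal one, as in Angluin's algorithm for monotone formulas [9]. The cost is linear in the numbers of maximal feasible and minimal infeasible grid points. These numbers can be exponential when approximation is trivial. For example, with $d$ even and $1/\epsilon$ an integer, the set $\{x\in[0,1]^d:\sum_i(x_i-1+\epsilon)_+\le\epsilon d/2\}$ has $\binom{d}{d/2}$ maximal points on the $\epsilon$-grid, while one query suffices for precision $\epsilon$. The difficulty is thus to climb without being misled by details of size $\epsilon$. Learning with unreliable answers near a boundary was studied, in a different model, in [10].

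To our knowledge, the published guarantees for approximation do not combine a linear dependence on the difficulty of the instance with a polynomial dependence on $d$.

We borrow three ideas. Charging each output point to one point of an optimal solution follows the center-capturing argument of Panigrahy and Vishwanathan [11]. Extracting a certificate from a randomized algorithm is standard in query complexity; see [12]. The benchmark follows the tradition of instance optimality; see [13]. The main new ingredients are the climbing procedure of Lemmas 1 and 3 and the construction of Section 3.

### Notations and definitions

Throughout, $d\ge2$ and $0<\epsilon\le1$. Inequalities, minima, floors and positive parts $x_+$ of vectors are taken coordinatewise. For a scalar $t$, the vector $x+t$ has coordinates $x_i+t$. All implied constants are absolute.

The objectives are maximized. A *problem* is a nonempty closed set $X\subset[0,1]^d$ such that $0\le y\le x\in X$ implies $y\in X$. It is the set of vectors dominated by some solution. A *query* asks whether $x\in X$.

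In the family used in [1], the fitness of $x$ is $x$ on $X$ and $0$ elsewhere. For such fitness functions, a query is a comparison with $0$. Conversely, any comparison or fitness evaluation can be answered with at most two queries.

A set $P$ *$\epsilon$-dominates* a set $S$ if every $x\in S$ satisfies $x\le p+\epsilon$ for some $p\in P$. For $P\subset X$ and $S=X$, this says that the set dominated by $P$ is within sup-norm Hausdorff distance $\epsilon$ of $X$. We write $m_\epsilon(X)$ for the smallest size of such a set $P$.

A randomized algorithm is *$\epsilon$-correct* if, on every problem $X$, with probability at least $2/3$, it outputs queried points of $X$ that $\epsilon$-dominate $X$. The benchmark is
$$C_\epsilon(X)=\inf\{\text{expected number of queries of }\mathcal A\text{ on }X:\ \mathcal A\text{ is }\epsilon\text{-correct}\}.$$

## 2 Upper bounds for every problem

**Theorem 1 (summarizing a stream).** *There is a randomized algorithm, given only $d$ and $\epsilon$, that reads any sequence of points of $X$, possibly chosen adaptively. It maintains a set $P\subset X$ and a number $\kappa$ such that $P$ $\kappa\epsilon$-dominates all points read so far, and $|P|\le m:=m_\epsilon(X)$.*

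*Let $0<\delta\le1/2$ and $\Lambda=\log(md/(\epsilon\delta))$. With probability at least $1-\delta$, throughout the run,*
$$\kappa=O(\Lambda^3\log^2d),$$
*the total number of queries is $O(md\Lambda^{12})$, and reading $n$ points takes time $nm\cdot\mathrm{poly}(d,\Lambda)$.*

**Theorem 2 (approximating the whole front).** *There is a randomized algorithm, given only $d$ and $\epsilon$, that returns a set $P\subset X$ and a number $\kappa$ such that $P$ $\kappa\epsilon$-dominates $X$, and $|P|\le m_\epsilon(X)$.*

*Let $0<\delta\le1/2$ and $\Lambda=\log(2C_\epsilon(X)d/(\epsilon\delta))$. With probability at least $1-\delta$, we have $\kappa=O(\Lambda^3\log^2d)$, and the number of queries is*
$$O\big(C_\epsilon(X)\,d^2\Lambda^{13}\big).$$

In both theorems the output is always valid. Only the loss and the cost are random.

We first pass to integers. Let $L=\lfloor1/\epsilon\rfloor$ and $\Omega=\{-L,\dots,L\}^d$. Call $x\in\mathbb Z^d$ *feasible* if $\epsilon x_+\in X$.

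Consider any oracle that accepts or rejects points of $\mathbb Z^d$. A finite set $A\subset(\mathbb Z\cup\{+\infty\})^d$ is a *reference set* for the oracle if, with
$$D_j=\{x\in\mathbb Z^d:\ x\le a+j\text{ for some }a\in A\},$$
the oracle accepts every point of $D_0$ and accepts only points of $D_1$. Its answers on $D_1\setminus D_0$ are arbitrary. If $P^*\subset X$ $\epsilon$-dominates $X$, then $\{\lfloor p/\epsilon\rfloor:p\in P^*\}$ is a reference set for feasibility.

To *test $x$ at level $j$* is to submit $x-j$ to the oracle. Thus
$$x\in D_j\ \Longrightarrow\ x\text{ passes at level }j\ \Longrightarrow\ x\in D_{j+1}.\tag{1}$$
Every move justified by a test may therefore cost one level of precision.

Let $\ell=\lceil\log_2(2d)\rceil$. For an integer $\lambda\ge\ell$, set
$$T=6\lambda\ell,\qquad R=4T\lambda,\qquad K=K(\lambda)=1+3\ell\lambda(R+T\ell)\le91\lambda^3\ell^2.$$
Both theorems rest on the following lemma, which is proved after them.

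**Lemma 1.** *Let the oracle have a reference set $A$ with $|A|\le m$, and let $z\in\Omega\cap D_1$. The procedure Capture$(z,\lambda)$ (Algorithm 2), which uses neither $A$ nor $m$, makes $O(d\lambda^5(\lambda^6+\log 2L))$ tests and runs in time polynomial in $d$, $\lambda$ and $\log 2L$.*

*It reports failure with probability at most $300m\lambda^6e^{-\lambda}$. Otherwise it returns $c\in\Omega$ such that $c\ge z$, the oracle has accepted $c-K$, and*
$$z\le a+K\quad\text{and}\quad\min(a,L)\le c\qquad\text{for some }a\in A.\tag{2}$$

> **Algorithm 1: archive.** Initially $\mathcal C=\emptyset$ and $\lambda=\ell$. To insert $z\in\Omega\cap D_1$, repeat the following as long as no $c\in\mathcal C$ satisfies $z\le c+K(\lambda)$.
>
> 1. Run Capture$(z,\lambda)$.
> 2. If it returns $c$, add $c$ to $\mathcal C$ and record the accepted point $c-K(\lambda)$. Otherwise double $\lambda$.

**Proof of Theorem 1.** Let $A$ be the reference set obtained from a smallest $\epsilon$-dominating subset of $X$. On reading $x\in X$, insert $z=\lfloor x/\epsilon\rfloor$. This point is feasible, so it lies in $D_1$. Let $P$ consist of the points $\epsilon w_+$, for all recorded points $w$.

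*First step: precision.* After the insertion, $z\le c+K$ for some $c\in\mathcal C$. Since $K$ never decreases, the corresponding recorded point satisfies $w\ge c-K$. Hence $x\le\epsilon w+(2K+1)\epsilon$, and we take $\kappa=2K+1$.

*Second step: size.* Associate with each stored $c$ a point $a$ satisfying (2). Suppose that a later call, with input $z'$ and parameter $K'$, is associated with the same $a$. Then
$$z'\le\min(a+K',L)\le c+K',$$
so that call would not have been made. Therefore $|\mathcal C|\le|A|$.

*Third step: cost.* Let $\lambda^*$ be the first of $\ell,2\ell,4\ell,\dots$ for which $300m(m+1)\lambda^6e^{-\lambda}\le\delta$. Then $\lambda^*=O(\Lambda)$. At most $m+1$ calls are made with this value. So, with probability at least $1-\delta$, the value $\lambda^*$ is never exceeded. In that case there are at most $m+\log_2\lambda^*$ calls in all, and Lemma 1 gives the stated bounds. ∎

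**Proof of Theorem 2.** *First step: a cheap algorithm yields a short certificate.* Take an $\epsilon$-correct algorithm whose expected cost on $X$ is at most $2C_\epsilon(X)$. Say that a run on $X$ *settles* $x\in\{0,\dots,L\}^d$ if $\epsilon x\le p+\epsilon$ for some accepted query $p$, or $\epsilon x\ge u$ for some rejected query $u$.

Suppose that a run does not settle $x$. With the same random choices, the algorithm receives the same answers on the problem $X\cup[0,\epsilon x]$, and its output is wrong for that problem. So each $x$ is settled with probability at least $2/3$.

Make $n=\lceil d\log_2(L+1)\rceil+2$ independent runs. With probability at least $8/9$, they settle every $x$. With probability at least $1/2$, they use at most $4nC_\epsilon(X)$ queries. Fix runs with both properties, and define two sets.

- $A$ consists of the points $\lfloor p/\epsilon\rfloor$, for accepted queries $p$.
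- $B$ contains, for each rejected query $u$, the vector with coordinates $\lceil u_i/\epsilon\rceil$ where $u_i>0$, and $-\infty$ elsewhere. It also contains the $d$ vectors with one coordinate $L+1$ and all others $-\infty$.

Points below a member of $A$ are feasible, and points above a member of $B$ are infeasible. Considering $x_+$, we see that
$$\text{every }x\in\mathbb Z^d\text{ has }x\le a+1\text{ for some }a\in A,\text{ or }x\ge b\text{ for some }b\in B.\tag{3}$$
Moreover $|A|+|B|=O(C_\epsilon(X)\,d\log(2/\epsilon))$.

By (3), $A$ is a reference set for feasibility. Define the *dual oracle* to accept $x$ exactly when $-x$ is infeasible. If $y$ is infeasible, then (3) applied to $y+1$ gives $y+1\ge b$ for some $b\in B$. Hence $-B$ is a reference set for the dual oracle.

*Second step: the algorithm.* Keep two copies $\mathcal C,\mathcal C'$ of Algorithm 1, one for each oracle, with a common $\lambda$. Look for a point $z\in\Omega$ such that
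$$z\not\le c+K\ \text{ for all }c\in\mathcal C,\qquad -z\not\le c'+K\ \text{ for all }c'\in\mathcal C'.\tag{4}$$
This search uses no query. If there is such a point, query it. Insert $z$ into $\mathcal C$ if it is feasible, and insert $-z$ into $\mathcal C'$ otherwise. Repeat until no point satisfies (4).

Each iteration calls Capture at least once. As in Theorem 1, at most $|A|+|B|$ calls succeed, and $\lambda=O(\Lambda)$ with probability at least $1-\delta$. This gives the query bound. The size argument applies to every reference set, so also $|\mathcal C|\le m_\epsilon(X)$.

*Third step: precision.* Set $\kappa=4K+1$. If $2K>L$, then $\kappa\epsilon>1$, and we return $\{0\}$. Otherwise we return the set $P$ of the first archive.

In the latter case, let $x\in X$ and $z=\lfloor x/\epsilon\rfloor-2K\in\Omega$. If $-z\le c'+K$ for some $c'\in\mathcal C'$, then $z+2K\ge K-c'$. But $K-c'$ is infeasible and $z+2K$ is feasible, a contradiction. Since (4) fails, we must have $z\le c+K$ for some $c\in\mathcal C$. Therefore $x\le\epsilon(c-K)+(4K+1)\epsilon$, as required. ∎

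### The climbing procedure

We first explain the idea. At a point $y$, raise each coordinate separately as far as the oracle allows, and collect the results in an *ideal point* $c$. This point dominates every reference point above $y$, at the current level and within $\Omega$. If $c$ is nearly feasible, we are done.

Otherwise, every point of $A+K$ falls short of $c$ in some coordinate. Raising one random coordinate of $y$ then eliminates each such point with probability at least $1/d$. Some point must survive, so this can happen only about $d\log m$ times.

That argument gives a loss linear in $d$. To obtain a polylogarithmic loss, we partition the coordinates into $O(\log d)$ blocks, each of which can be raised at once. Finding such blocks, while consuming few levels, is the task of Lemma 3.

Given $y\le c$ and $I\subset\{1,\dots,d\}$, let $y^I$ agree with $c$ on $I$ and with $y$ elsewhere.

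For $y\in\Omega\cap D_s$, the ideal point of $(y,s)$ is computed as follows. For each $i$, replace $y_i$ by an integer $t\in[y_i,L]$ and test at level $s$. The value $t=y_i$ passes. Bisection therefore finds a passing value $c_i$ such that either $c_i=L$ or $c_i+1$ fails. By (1),
$$y^{\{i\}}\in D_{s+1}\ \text{ for all }i,\qquad \min(a+s,L)\le c\ \text{ for all }a\in A\text{ with }y\le a+s.\tag{5}$$

> **Algorithm 2: Capture$(z,\lambda)$.** Set $y=z$ and $s=1$. Run at most $3\ell\lambda$ epochs, and fail if they all end without a return.
>
> At the start of an epoch, set $h=s+R$. Then repeat:
>
> 1. If $s=h$, fail.
> 2. Compute the ideal point $c$ of $(y,s)$. If $c$ passes at level $K$, return $c$.
> 3. Set $W=\{1,\dots,d\}$. While $W\neq\emptyset$, run a batch of $2\lambda$ calls to Grow$(y,c,W,h)$. If some call returns a block, record one such block and remove it from $W$. If none does, leave this loop.
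> 4. If $W\ne\emptyset$, make a *short move*: draw $i$ uniformly from $W$, and set $y\leftarrow y^{\{i\}}$ and $s\leftarrow s+1$.
> 5. If $W=\emptyset$, make a *long move*: draw $I$ uniformly among the blocks just recorded, set $y\leftarrow y^I$ and $s\leftarrow h+T\ell$, and end the epoch.

The analysis uses two further lemmas.

**Lemma 2.** *Let a randomized process draw a bounded number of points $w_1,w_2,\dots$. Fix a vector $b$, and let $q_t$ be the probability that $w_t\not\le b$, given everything that precedes the draw. Then*
$$\Pr\Big(w_t\le b\text{ for all }t,\ \text{ and }\ \sum_tq_t\ge\lambda\Big)\le e^{-\lambda}.$$

**Lemma 3.** *Let $y\le c$ and $W\neq\emptyset$, and suppose that $y^{\{i\}}\in D_h$ for all $i\in W$. The procedure Grow$(y,c,W,h)$ (Algorithm 3) makes at most $T^2d$ tests and has the following properties.*

*(a) If it returns a block $I$, then $I\subset W$, $|I|\ge|W|/4$ and $y^I\in D_{h+T\ell}$.*

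*(b) Suppose that $28m\lambda^4\le e^\lambda$, and that some $b\in A+h$ satisfies $y\le b$ and*
$$|\{i\in W:c_i>b_i\}|\le|W|/(4T).$$
*Then it returns a block with probability at least $1/2$.*

**Proof of Lemma 1.** By (5) and Lemma 3(a), we always have $z\le y$, $y\in\Omega\cap D_s$ and $s\le K$. If $c$ is returned, choose $a\in A$ with $y\le a+s$. Then (5) gives (2).

Each recorded block removes at least a quarter of $W$. So step 3 runs at most $3\ell$ batches and records at most $3\ell$ blocks. Step 2 is reached at most $3\ell\lambda R\le K$ times. The bounds on tests and time follow.

For the failure probability, we may assume that $300m\lambda^6\le e^\lambda$, since the claim is otherwise trivial. We consider three events.

*A batch returns nothing although the hypothesis of Lemma 3(b) holds.* This has probability at most $3\ell K4^{-\lambda}$.

*The first event does not occur, but an epoch makes $R$ short moves.* The final point of that epoch is in $D_h$. So some $b\in A+h$ lies above all points of the epoch. Each short move followed an unsuccessful batch, so more than a fraction $1/(4T)$ of the indices $i\in W$ had $c_i>b_i$. For this $b$, the sum in Lemma 2 exceeds $R/(4T)=\lambda$. A union bound over $b$ and over the epochs gives probability at most $3\ell\lambda me^{-\lambda}$.

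*There are $3\ell\lambda$ long moves.* The final point is in $D_K$, so some $b\in A+K$ lies above all successive values of $y$. Before each long move, $c$ failed at level $K$, and hence $c\not\le b$. The recorded blocks partition $\{1,\dots,d\}$, so at least one of them has $y^I\not\le b$. Each long move therefore contributes at least $1/(3\ell)$ to the sum in Lemma 2. This event has probability at most $me^{-\lambda}$.

Failure implies one of these events. Since $\ell\le\lambda$ and $K\le91\lambda^5$, their probabilities add up to at most $300m\lambda^6e^{-\lambda}$. ∎

**Proof of Lemma 2.** Since $(1-q)e^q\le1$, the sequence
$$\mathbf 1[w_1,\dots,w_t\le b]\;e^{q_1+\dots+q_t}$$
is a nonnegative supermartingale starting at $1$. Apply Markov's inequality to its final value. ∎

The procedure Grow doubles the size of its blocks in each round. Merging two blocks is a crossover by coordinatewise maximum. It can multiply the proportion of unusable blocks by a constant. The random draws bring this proportion down again, for every reference point that survives them. Different reference points may be served by different families of blocks, which is why $T$ families are kept.

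> **Algorithm 3: Grow$(y,c,W,h)$.**
>
> *Round 0.* Let each of $\mathcal F_1,\dots,\mathcal F_T$ be the family of singletons of $W$. Draw one block uniformly from each family, independently, and let $U$ be their union. Set $j=h$.
>
> *Further rounds.* While every $\mathcal F_t$ has at least two blocks:
>
> 1. For each $t$, form $\mathcal G_t$ by merging the blocks of $\mathcal F_t$ in pairs. Discard one block if their number is odd.
> 2. For $t=1,\dots,T$:
>    - Test $y^{U\cup I}$ at level $j$, for every block $I$ of each of $\mathcal G_1,\dots,\mathcal G_T$.
>    - Choose one of these families in which a fraction at least $1-1/(2\ell)$ of the blocks pass. Abort if there is none.
>    - Let the new $\mathcal F_t$ consist of the passing blocks of that family.
>    - Add a uniformly drawn block of $\mathcal F_t$ to $U$, and increase $j$ by $1$.
>
> Return the block of a family that has only one block.

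**Proof of Lemma 3.** *First step: part (a).* After round $p$, each family consists of disjoint subsets of $W$ of size $2^p$. So $p\le\log_2d\le\ell-1$, and the number of tests is at most $\sum_{p\ge1}T^2d2^{-p}\le T^2d$.

A returned block $I$ is either a singleton, or a block for which $y^{U\cup I}$ passed at a level below $h+T\ell$. In both cases $y^I\in D_{h+T\ell}$.

Trace the family of the returned block back to round 0, and let $n_0=|W|,n_1,\dots,n_p=1$ be the successive numbers of blocks. With $\theta=1-1/(2\ell)$, we have $n_{i+1}\ge\theta(n_i-1)/2$, and hence
$$n_{i+1}+1\ge\frac\theta2\,(n_i+1).$$
Since $\theta^p\ge1/2$, this gives $|I|=2^p\ge|W|/4$.

*Second step: two likely events.* Under the hypothesis of (b), round 0 produces $y^U\in D_h$ with probability at least $3/4$. When it does, (1) shows that $y^U\in D_j$ holds from then on.

For a completed round and a vector $b$, let $q_t(b)$ be the fraction of blocks $I$, in that round's family $\mathcal F_t$, with $y^I\not\le b$. Apply Lemma 2 to each round and to each $b\in\bigcup_{j=h}^{h+T\ell}(A+j)$. Except with probability
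$$\ell m(T\ell+1)e^{-\lambda}\le7m\lambda^4e^{-\lambda}\le1/4,$$
all these rounds and vectors satisfy
$$y^I\le b\text{ for every block }I\text{ drawn in the round}\ \Longrightarrow\ \sum_{t=1}^Tq_t(b)<\lambda.\tag{6}$$

*Third step: when both events occur, the procedure does not abort.* Consider any iteration of step 2. Choose $b\in A+j$ with $y^U\le b$. The set $U$ contains all blocks drawn in the preceding round. By (6), one of that round's families has $q_t(b)<\lambda/T=1/(6\ell)$.

Let this family have $n\ge2$ blocks. Then $\mathcal G_t$ has at least $n/3$ blocks, and fewer than $n/(6\ell)$ of them satisfy $y^I\not\le b$. Every other block satisfies $y^{U\cup I}\le b$, and passes by (1). So $\mathcal G_t$ can be chosen. ∎

## 3 Lower bounds for all algorithms of near-linear cost

We now show that the loss in Theorem 1 must be polynomial in $\log m$. This holds even if the whole list is known in advance, computation is unlimited, and both the number of queries and the output size may exceed $m$ by a factor superpolynomial in $d$.

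**Theorem 3.** *For infinitely many $d$, there are $\epsilon\ge1/d$, an integer $m\le2^d$, a finite set $S$, an integer*
$$k=\Theta\big((\log m)^{1/3}/\log\log m\big)$$
*tending to infinity, and a distribution on problems $X\supset S$ with $m_\epsilon(X)\le m$, such that the following holds.*

*Let $Q=m\,2^{d^{1/8}}$. Every randomized algorithm that makes at most $Q$ queries and outputs at most $Q$ points has probability $o(1)$ of producing a subset of $X$ that $k\epsilon$-dominates $S$.*

The idea is as follows. The points of $S$ encode $k$-tuples of polynomials. Hidden points merge many tuples that differ in their first polynomial. Known decoys conceal these hidden points without merging any tuples. The decoys are merged in turn by hidden points acting on the second polynomial, and so on. Each stage costs one $\epsilon$.

**Proof.** *First step: polynomials and lines.* Let $r$ be a large even integer, and let $q$ be a prime with $16r^2\le q\le32r^2$. Let $V=\mathbb F_q^2$, and let $Z$ be the space of bivariate polynomials of degree less than $r$. Its dimension is $n=\binom{r+1}2$. We need three facts.

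First, the plane $V$ contains $\lfloor q/r\rfloor^2\ge4q$ disjoint $r\times r$ grids. A polynomial in $Z$ is determined by its values on such a grid. So each grid contains a set $B$ for which evaluation $Z\to\mathbb F_q^B$ is bijective. Fix $4q$ disjoint sets of this kind, and call them *bases*.

Second, let $Y$ be a union of $r/2$ distinct lines. Since $q>r$, a polynomial in $Z$ vanishes on $Y$ exactly when it is divisible by the product of their equations. These polynomials form a space of dimension $n'=\binom{r/2+1}2$.

Third, let $\tau\subset V$ have at least $4q$ points. A uniformly random line contains a given point with probability $1/q$, and two given points with probability $1/(q(q+1))$. The size of its intersection with $\tau$ thus has mean $|\tau|/q$ and variance at most $|\tau|/q$. By Chebyshev's inequality, the line misses $\tau$ with probability at most $1/4$. For a union $Y$ of $r/2$ distinct random lines, it follows that
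$$\Pr(Y\cap\tau=\emptyset)\le2^{-r}.\tag{7}$$

*Second step: the problem.* Set
$$k=\Big\lfloor\frac r{5\log_2(4q)}\Big\rfloor,\qquad\epsilon=\frac1{k+1},\qquad d=kq^3+1,\qquad N=q^{kn-n'}.$$
One coordinate is called the *height*. The others are indexed by triples $(i,v,t)\in\{1,\dots,k\}\times V\times\mathbb F_q$. A *pattern* is a $k$-tuple of subsets of $V\times\mathbb F_q$, identified with its indicator vector. For $f\in Z$ and $Y\subset V$, write
$$[f,Y]=\{(v,t):v\notin Y\text{ or }t=f(v)\}.$$

For $0\le j\le k$, let $\mathcal E_j$ be the set of patterns $([f_1,Y_1],\dots,[f_k,Y_k])$ in which $Y_i$ is a base for $i\le j$, and $Y_i=V$ for $i>j$. Thus $|\mathcal E_j|=(4q)^jq^{kn}$. Let $X_0$ be the set dominated by the following points:

- (a) the patterns of $\mathcal E_j$, at height $1-j\epsilon$, for $0\le j\le k$;
- (b) for each $(i,v)$, the pattern lacking exactly the triples $(i,v,\cdot)$, at height $1$;
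- (c) the full pattern, at height $0$.

Let $S$ consist of the patterns of $\mathcal E_0$ at height $1$.

For $1\le j\le k$, a *hidden point of stage $j$* is generated as follows. Draw a uniform pattern of $\mathcal E_{j-1}$, replace $Y_j=V$ by a union of $r/2$ distinct random lines, and use height $1-j\epsilon$. For each stage, generate independently
$$M=\big\lceil N(4q)^k\ln(2k|\mathcal E_k|)\big\rceil$$
hidden points. Let $X$ be the union of $X_0$ and of the set dominated by the hidden points.

A given pattern of $\mathcal E_{j-1}$ is contained in a given hidden pattern of stage $j$ with probability at least $q^{n'}/|\mathcal E_{j-1}|\ge1/(N(4q)^k)$. So, with probability at least $1/2$, for every $j$, every pattern of $\mathcal E_{j-1}$ is contained in some hidden pattern of stage $j$. Call this event $G$.

On $G$, the hidden points and the points (b) and (c) together $\epsilon$-dominate $X$. Their number is at most
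$$m:=kM+kq^2+1\le N2^{r/4},$$
for large $r$, because $(4q)^k\le2^{r/5}$. We also have
$$\log m=\Theta(r^3),\qquad k=\Theta(r/\log r),\qquad d=\Theta(r^7/\log r).$$
The distribution in the theorem is that of $X$ conditioned on $G$. We work without conditioning until the end.

*Third step: hidden points are hard to hit.* Fix $x\in[0,1]^d\setminus X_0$. We claim that a random hidden point of stage $j$ dominates $x$ with probability at most $2^{-r}/N$. We may assume that some possible hidden point of stage $j$ dominates $x$.

Call $t$ a *value* of $x$ at $(i,v)$ if $x_{(i,v,t)}>0$. Because of the points (b), $x$ has at least one value at every $(i,v)$. Let $\tau$ be the set of $v$ such that $x$ has at least two values at $(j,v)$.

Suppose that a base $B$ misses $\tau$. Let $g\in Z$ interpolate the values of $x$ at the positions $(j,v)$, $v\in B$. Take a possible hidden point dominating $x$, and replace its $j$th component by $[g,B]$. The result is a point of type (a) dominating $x$, a contradiction. So $\tau$ meets every base, and $|\tau|\ge4q$.

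For a hidden point to dominate $x$, its set $Y_j$ must miss $\tau$. Moreover, each $f_i$ must take prescribed values on $Y_i$. Given the sets $Y_i$, this second condition has probability at most $q^{-(k-1)n}q^{-(n-n')}=1/N$. With (7), this proves the claim.

*Fourth step: adaptive algorithms.* Fix the random choices of the algorithm, and make it query its outputs before stopping. For large $r$, it then makes at most $2Q\le N2^{r/2}$ queries. Say that a hidden point is *hit* if it dominates a query lying outside $X_0$.

Fix all hidden points but one, and consider the run on the problem built without the remaining point. The queries of this run do not depend on that point. The true run makes the same queries up to and including its first hit. By the third step, each hidden point is therefore hit with probability at most $2^{-r/2}$. The expected number of hit points is at most $m2^{-r/2}\le N2^{-r/4}$.

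Since $k\epsilon<1$, a point that $k\epsilon$-dominates a member of $S$ has positive height and is positive on that member's pattern. A point of $X_0$ thus serves at most one member of $S$. All points below a given hidden point together serve at most $q^{n'}$ members.

Now $|S|=Nq^{n'}$ and $Q\le|S|/2$. Success therefore requires at least $N/2$ hit points. By Markov's inequality, this has probability at most $2^{1-r/4}$. Conditioning on $G$ at most doubles this probability. ∎

## 4 Discussion and conclusion

Up to a polylogarithmic loss in precision, knowing the structure of a problem in advance saves a correct algorithm at most a factor $d^2\cdot\mathrm{polylog}$ in queries. We end with the scope of this statement.

**Conflicting objectives.** Suppose that $C_\epsilon(X)\le M\epsilon^{-\alpha}$ for all $\epsilon$, with $M\ge1$ and $\alpha$ fixed. One may read $\alpha+1$ as the effective number of conflicting objectives. Run the algorithm of Theorem 2, halving $\epsilon$ until the reported precision is at most $\eta$. With high probability this takes $Md^2\eta^{-\alpha}$ queries, up to a polylogarithmic factor whose degree depends only on $\alpha$. The replacement of $d$ by an effective exponent, suggested in [1], is thus achieved without identifying the structure responsible for it.

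**The oracle.** Feasibility queries amount to comparisons in the family of [1], but they are not available for an arbitrary black-box fitness. Theorem 1 needs only an additive version of the gap routine of [4]. Given $x$, this routine returns a solution dominating $x$, or reports that none dominates $x+\epsilon$. On the grid of mesh $2\epsilon$, the points $\lfloor(p-\epsilon)/(2\epsilon)\rfloor$, for $p$ in an $\epsilon$-dominating subset of $X$, form a reference set for it. The proof then applies unchanged.

**The metric.** The Hausdorff distance in [1] is Euclidean. Theorem 2 transfers to that distance with loss $\kappa\sqrt d$, and the factor $\sqrt d$ is necessary up to logarithms. To see this, take a random set $J$ of $\lceil\log_2^2d\rceil$ coordinates. Let $X$ consist of the points that vanish on $J$ or have at most $d/2$ nonzero coordinates. An algorithm tailored to $J$ certifies Euclidean precision $\sqrt{|J|}$ with one query. A fixed query with more than $d/2$ nonzero coordinates is feasible with probability at most $2^{-|J|}$. So, after polynomially many queries, an algorithm that does not know $J$ and outputs visited points has error at least $\sqrt{d/2-|J|}$, with probability $1-o(1)$.

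**Computation time.** Theorem 1 runs in polynomial time. In Theorem 2, finding a point that satisfies (4) is a satisfiability problem, and we do not claim polynomial time for it. All other steps take time polynomial in $d$, $\Lambda$ and the size of the archives.

**The size of the loss.** The results are asymptotic, and the constants are large. When $m$ is exponential in $d$, our bound on the loss is polynomial in $d$. For the task of Theorem 1, the best exponent of the logarithm remains open: we have $1/3$ from below and, apart from the factor $\log^2d$, $3$ from above. Theorem 3 concerns that task only. It does not exclude a much smaller loss in Theorem 2, where the benchmark also pays for certifying that no part of the front was missed.

## References

1. O. Teytaud. On the hardness of offline multi-objective optimization. *Evolutionary Computation* 15(4), 2007.
2. O. Teytaud. Comparison-based complexity of multiobjective optimization. *GECCO*, 2011.
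3. D. Brockhoff and E. Zitzler. Are all objectives necessary? On dimensionality reduction in evolutionary multiobjective optimization. *PPSN IX*, 2006.
4. C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. *FOCS*, 2000.
5. S. Vassilvitskii and M. Yannakakis. Efficiently computing succinct trade-off curves. *Theoretical Computer Science* 348, 2005.
6. I. Diakonikolas and M. Yannakakis. Small approximate Pareto sets for biobjective shortest paths and other problems. *SIAM Journal on Computing* 39(4), 2009. arXiv:0805.2646.
7. M. Laumanns, L. Thiele, K. Deb and E. Zitzler. Combining convergence and diversity in evolutionary multiobjective optimization. *Evolutionary Computation* 10(3), 2002.
8. R. Ehlers. Computing the complete Pareto front. arXiv:1512.05207, 2015.
9. D. Angluin. Queries and concept learning. *Machine Learning* 2(4), 1988.
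10. A. Blum, P. Chalasani, S. A. Goldman and D. K. Slonim. Learning with unreliable boundary queries. *COLT*, 1995.
11. R. Panigrahy and S. Vishwanathan. An $O(\log^* n)$ approximation algorithm for the asymmetric $p$-center problem. *Journal of Algorithms* 27(2), 1998.
12. S. Aaronson. Quantum certificate complexity. *Journal of Computer and System Sciences* 74(3), 2008.
13. P. Afshani, J. Barbay and T. M. Chan. Instance-optimal geometric algorithms. *Journal of the ACM* 64(1), 2017.
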